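# Gradient Flow Learns Dependence Induced Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which representations are selected when a classification loss is minimized by gradient flow, with unconstrained features and no regularization. For cross entropy with $K$ balanced classes, we prove that the flow converges in direction to neural collapse from a small Gaussian initialization, with high probability, once the feature dimension is at least a constant times $K^2\log K$. This holds with or without a bias term. Such convergence was previously known only for Hadamard initializations. If the bias is trained fast enough, the optimal dimension $K-1$ suffices. When the bias is kept optimal, the result extends to a family of prior-adjusted losses and to every label distribution. In all these cases the normalized features converge, up to an isometry, to the Hirschfeld–Gebelein–Rényi (HGR) maximal correlation functions.

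## I. Introduction

Networks trained with different losses and random seeds often learn similar representations [1]. The sharpest instance is neural collapse [2], in which the features of each class merge and the $K$ resulting points form a regular simplex. Xu and Zheng [3] gave a statistical account of this similarity. They showed that, for a large family of regularized losses, the optimal features are functions of the HGR maximal correlation functions. Their results concern minimizers. Without regularization, cross entropy on separable data has no minimizer, and its infimum is approached by many representations that do not collapse. The training dynamics then decides which representation is learned.

This question has been studied in the unconstrained features model [4], where the features are free variables. With weight decay, the landscape is benign [5], and the limit of vanishing weight decay is known [6]. Without it, Ji et al. [7] used the margin theory of Lyu and Li [8] to show that, if the loss becomes small, every limiting direction is a Karush–Kuhn–Tucker point of a nonconvex margin problem. Collapse is the global optimum of that problem, but there are also saddle points. They lie at infinity, outside the scope of the usual avoidance theorems [9]. Garrod, Keating, and Thrampoulidis [10] noted that convergence to the global optimum was open even for balanced classes. They proved it when $K$ is a power of two and the initial singular vectors form a Hadamard basis, which freezes these vectors. For random initialization, we know only of results on the early dynamics [11] and on a different model, shallow ReLU networks with orthogonally separable data [12].

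We prove convergence to the global optimum without assuming that the initialization is symmetric or that the loss becomes small.

1. If the bias is kept optimal, the features converge to the maximal correlation functions in every dimension $k\ge K-1$. This holds for a family of losses and every label distribution, under explicit conditions that cover almost every direction of small initialization (Theorem 1).
2. For balanced cross entropy, ordinary gradient flow collapses from a small Gaussian initialization with high probability if $k\ge CK^2\log K$ (Theorem 2). The bias may have any learning rate, including zero. This answers the question of [10] in its original model, for these initializations and widths.
3. With a sufficiently large finite learning rate for the bias, the same flow collapses for every $k\ge K-1$ (Theorem 3). No smaller dimension can contain the simplex.

The main observation is that an optimal bias makes the gradient operator positive semidefinite as a quadratic form. This forces a $(K-1)$-dimensional volume to grow at a rate that only the maximal correlation functions can sustain.

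We do not settle the bias-free problem for all generic initializations and all $k\ge K-1$. We also do not treat discrete steps, or unadjusted cross entropy on imbalanced classes.

## II. Notations and Preliminaries

### A. Strict Dependence and Maximal Correlation

Let $X$ have a finite alphabet with positive masses. Each $x$ has a label $y_x$, and $Y=y_X$ takes $K\ge2$ values. We write $m=K-1$.

Let $\mathcal F$ be the space of real functions of $x$, with $\langle\phi,\phi'\rangle=\mathbb E[\phi(X)\phi'(X)]$. We regard functions of $y$ as elements of $\mathcal F$. Those with mean zero form an $m$-dimensional subspace $\mathcal H$, with orthogonal projection $\Pi$.

A $k$-dimensional feature $f$ is identified with the linear map $\xi\mapsto\xi^{\mathrm T}f$ from $\mathbb R^k$ to $\mathcal F$. Norms and inner products of linear maps are Hilbert–Schmidt unless marked otherwise, so $\|f\|^2=\mathbb E|f(X)|^2$. We write $\dagger$ for adjoints, $\Lambda_{f,g}=\mathbb E[fg^{\mathrm T}]$, and $\Lambda_f=\Lambda_{f,f}$.

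The canonical dependence kernel of $(X,Y)$ is
$$\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}-1=\frac{\mathbb 1\{y=y_x\}}{P_Y(y)}-1=f^*(x)^{\mathrm T}g^*(y),\tag{1}$$
where the components of $g^*$ form an orthonormal basis of $\mathcal H$ and $f^*(x)=g^*(y_x)$. Thus $f^*,g^*$ are the maximal correlation functions, whose values are dependence induced [3, Theorem 1]. For uniform $Y$, the points $g^*(y)$ form a regular simplex.

### B. Losses

Consider features $f,g$ of dimension $k$ and a bias $b(y)$. For each pair $(x,y)$ with $y\ne y_x$, define a weight and a margin:
$$\pi(x,y)=\frac{P_X(x)P_Y(y)}{mP_Y(y_x)},\qquad \mu(x,y)=KP_Y(y_x)\big[f(x)^{\mathrm T}(g(y_x)-g(y))+b(y_x)-b(y)\big].$$
Sums run over these pairs unless stated otherwise. The weights form a probability distribution, with marginal $\pi(x)$ and conditional $\pi(y|x)$. The margins do not depend on the means of $g$ and $b$, so we take both means to be zero.

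**Definition 1.** A loss is *admissible* if it is the log loss
$$L=\sum_x\pi(x)\ell(x),\qquad \ell(x)=\log\Big(1+m\sum_y\pi(y|x)e^{-\mu(x,y)}\Big),\tag{2}$$
or a pairwise loss $L=\sum\pi(x,y)\lambda(\mu(x,y))$. In the second case, $\lambda$ is a positive $C^2$ function with $\lambda'<0$, with $0<\lambda''\le A|\lambda'|$ for some constant $A$, and with $\liminf_{\tau\to\infty}\tau\lambda''(\tau)/|\lambda'(\tau)|>0$.

For uniform $Y$, (2) is exactly the usual cross entropy. Examples of $\lambda$ are $e^{-\tau}$, $\log(1+e^{-\tau})$, and the smoothed hinge $\sqrt{1+\tau^2}-\tau$. For nonuniform $Y$, the losses are reweighted and use a label-dependent temperature, a device studied in [13].

### C. Gradient Flow

Let $w(x,y)=-\partial L/\partial\mu(x,y)>0$ and $\varepsilon=\sum w(x,y)$. For a function $\psi$ of $y$, set
$$(D\psi)(x)=\sum_y p_x(y)\,[\psi(y_x)-\psi(y)],\qquad p_x(y)=\frac{KP_Y(y_x)\,w(x,y)}{P_X(x)}.$$
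Since $D1=0$, we view $D$ as a map $\mathcal H\to\mathcal F$. The gradient flow with bias learning rate $\kappa\in[0,\infty)$ is
$$\dot f=Dg,\qquad \dot g=D^\dagger f,\qquad \dot b=\kappa D^\dagger1,\qquad b(0)=0.\tag{3}$$
The case $\kappa=0$ is the model without bias.

We also consider the *calibrated flow*, denoted by $\kappa=\infty$, in which $b$ minimizes $L$ at each time. As a function of $b\in\mathcal H$, the loss is coercive with a positive definite Hessian. The minimizer is therefore a $C^1$ function of $(f,g)$, characterized by $D^\dagger1=0$. In this flow the mean of $f$ is constant and is absorbed by $b$, so we subtract it.

All these flows exist for $t\ge0$, because the integral of the squared speed is bounded by the initial loss. We assume $(f,g)\neq0$ initially. This persists, since $(f,g)$ solves a linear equation with coefficients $D(t)$.

**Remark 1.** Replacing $(f,g)$ by $(f/\tau,\tau g)$ preserves the margins and changes the ratio of the two learning rates by a factor $\tau^4$. For $n$ equally weighted samples with balanced labels, the choice $\tau=(n/K)^{1/4}$ turns (3) into Euclidean gradient flow on the feature and classifier matrices, up to a constant change of speed. With $\kappa=0$, this is the flow in [7], [10].

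We use one standard estimate.

**Fact 1** ([14, Theorem II.13]). Consider a $p\times q$ standard Gaussian matrix with $p\ge q$, and let $\tau>0$. Each of the events $\sigma_{\max}>\sqrt p+\sqrt q+\tau$ and $\sigma_{\min}<\sqrt p-\sqrt q-\tau$ has probability at most $e^{-\tau^2/2}$.

## III. Collapse and Basic Properties

In this section and the next, constants $c,C>0$ may depend on $P_{X,Y}$ and on the loss.

### A. Collapse to the Maximal Correlation Functions

**Definition 2.** The flow *collapses* if $\|f\|\to\infty$ and there are $k\times m$ matrices $O(t)$ with orthonormal columns such that
$$\frac{\sqrt m\,f}{\|f\|}-Of^*\to0,\qquad \frac{\sqrt m\,g}{\|f\|}-Og^*\to0.$$

For uniform $Y$, this comprises variability collapse, convergence to a regular simplex, and alignment of features with classifiers [2]. The limit also maximizes the normalized margin globally. Indeed, the average margin is
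$$\bar\mu:=\sum\pi\mu=\frac Km\langle f,g\rangle\le\frac K{2m}\big(\|f\|^2+\|g\|^2\big),\tag{4}$$
and by (1) every margin attains this bound at $(f^*,g^*,0)$.

We use the sum and difference variables familiar from asymmetric matrix factorization [15]:
$$u=\frac{g+\Pi f}{\sqrt2},\qquad v=\frac{g-\Pi f}{\sqrt2},\qquad h=f-\Pi f.$$
This change of variables is an isometry. Let $B=2\|b\|^2/\kappa$, with $B=0$ for $\kappa\in\{0,\infty\}$. Define
$$\rho^2=\|f\|^2+\|g\|^2+B,\qquad \Sigma=\frac{m\,uu^\dagger}{\rho^2},\qquad \mathcal E=-\frac1m\log\det\Sigma,$$
where $\Sigma$ acts on $\mathcal H$. The quantity $\mathcal E$ is a matrix version of the Lyapunov function of [10]. If $\sigma_i$ are the eigenvalues of $\Sigma$, then
$$m\mathcal E=\sum_{i=1}^m(\sigma_i-1-\log\sigma_i)+m\big(1-\|u\|^2/\rho^2\big),\tag{5}$$
and every term is nonnegative.

**Property 1.** If $\rho\to\infty$ and $\mathcal E\to0$, the flow collapses.

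*Proof.* By (5), $\Sigma\to I$ and $\|u\|/\rho\to1$. Hence both $f$ and $g$ equal $u/\sqrt2+o(\rho)$. The map $\sqrt m\,\Sigma^{-1/2}u/\rho$ has orthonormal rows, so it has the form $Og^*$. ∎

### B. The Optimal Growth Rate

Define a new clock by
$$r=K\varepsilon/m,\qquad s(t)=\int_0^t r\,dt.$$
On quantities evolving with the flow, a prime denotes $d/ds$. Let $\gamma=\rho'/\rho$ and $\mu_w=\varepsilon^{-1}\sum w\mu$.

**Proposition 1.** For every admissible loss and every $\kappa\in[0,\infty]$, we have $\operatorname{tr}(\Pi D)=mr$ and $s(t)\to\infty$. Moreover,
$$1-\gamma=\frac{\|f-g\|^2+B}{\rho^2}+\frac{2m(\bar\mu-\mu_w)}{K\rho^2},\qquad \bar\mu\ge\mu_w.\tag{6}$$
In particular, $\gamma\le1$.

*Proof.* Since $D1=0$, we can compute the trace in the basis of label indicators. This gives $\sum_y\langle\mathbb 1_y,D\mathbb 1_y\rangle/P_Y(y)=K\varepsilon$.

We have $\|D\|\le C\varepsilon$. If $s$ were bounded, then $f,g,b$ would converge. So $\varepsilon$ would have a positive limit, which is a contradiction.

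For every $\kappa$,
$$\frac{d\rho^2}{dt}=4\langle f,Dg\rangle+4\langle1,Db\rangle=4\varepsilon\mu_w.$$
Thus $\gamma=2m\mu_w/(K\rho^2)$, and (4) gives the identity in (6).

It remains to show $\bar\mu\ge\mu_w$. For a pairwise loss, indexing the pairs $(x,y)$ by $i$ and $j$,
$$\varepsilon(\bar\mu-\mu_w)=\frac12\sum_{i,j}\pi_i\pi_j\big(\lambda'(\mu_i)-\lambda'(\mu_j)\big)(\mu_i-\mu_j).\tag{7}$$
For the log loss, define two distributions on all $K$ labels by
$$Q(y_x|x)=e^{-\ell(x)},\quad Q(y|x)=m\pi(y|x)e^{-\mu(x,y)-\ell(x)},$$
$$Q^\circ(y_x|x)=1-\varepsilon,\quad Q^\circ(y|x)=\varepsilon\pi(y|x),$$
where $y\ne y_x$. Then $w(x,y)=\pi(x)Q(y|x)$, and both distributions give average mass $\varepsilon$ to the wrong labels. Therefore
$$\varepsilon(\bar\mu-\mu_w)=\sum_x\pi(x)\sum_{\text{all }y}(Q-Q^\circ)\log\frac Q{Q^\circ},\tag{8}$$
because only the term $-\mu$ in the logarithm survives the summation. Every summand in (7) and (8) is nonnegative. ∎

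Only the maximal correlation functions come close to the rate $\gamma=1$.

**Proposition 2.** Suppose that $\rho\to\infty$ and $\gamma\to1$ along a sequence of times. Along this sequence, $\mu(x,y)/\rho^2\to K/(2m)$ for every pair, and $\mathcal E\to0$.

*Proof.* By (4) and (6), we have $\|f-g\|=o(\rho)$, $\bar\mu/\rho^2\to K/(2m)$, and $\bar\mu-\mu_w=o(\rho^2)$. Suppose that $\mu_{\max}\ge\bar\mu+\eta\rho^2$ along a subsequence, for some $\eta>0$.

For a pairwise loss, keep only the extreme margins in (7) and use $\varepsilon\le|\lambda'(\mu_{\min})|$. This gives
$$\bar\mu-\mu_w\ge c\Big(1-\frac{\lambda'(\mu_{\max})}{\lambda'(\bar\mu)}\Big)\eta\rho^2.$$
By the tail condition on $\lambda$, the ratio is eventually at most $(\bar\mu/\mu_{\max})^{c}\le(1+\eta)^{-c}$. This is a contradiction.

For the log loss, a pair with minimal margin shows that $\varepsilon\ge ce^{-\bar\mu}$. At a pair with maximal margin we then have $Q/Q^\circ\le Ce^{-\eta\rho^2}$. Its term in (8) is eventually at least $c\varepsilon\eta\rho^2$, again a contradiction.

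Hence $\mu_{\max}=\bar\mu+o(\rho^2)$. Since $\bar\mu$ is an average with fixed positive weights, the same holds for every margin.

Take $x,x'$ with distinct labels $y,y'$. The bias cancels in
$$\frac{\mu(x,y')}{KP_Y(y)}+\frac{\mu(x',y)}{KP_Y(y')}=(f(x)-f(x'))^{\mathrm T}(g(y)-g(y')).$$
It follows that
$$\frac{2m|g(y)-g(y')|^2}{\rho^2}\to\frac1{P_Y(y)}+\frac1{P_Y(y')}=|g^*(y)-g^*(y')|^2.$$
The distances of a configuration with mean zero determine its Gram matrix. So $2m\,gg^\dagger/\rho^2\to I$, and hence $\Sigma\to I$. ∎

### C. Contraction Within Classes

**Proposition 3.** If $x$ and $x'$ have the same label, then
$$\frac d{dt}|f(x)-f(x')|^2\le-c\sum_y\frac{(p_x(y)-p_{x'}(y))^2}{p_x(y)+p_{x'}(y)}.\tag{9}$$

*Proof.* By (3), the left side equals
$$-\frac2{KP_Y(y_x)}\sum_y\big(p_x(y)-p_{x'}(y)\big)\big(\mu(x',y)-\mu(x,y)\big).$$
For a pairwise loss, $p_x(y)=\frac KmP_Y(y)|\lambda'(\mu(x,y))|$. The function $\log|\lambda'|$ is decreasing and $A$-Lipschitz, so each summand is at least $A^{-1}(p_x-p_{x'})\log(p_x/p_{x'})$.

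For the log loss, $p_x(y)=\frac Km(1-P_Y(y_x))Q(y|x)$. The sum is then a fixed positive multiple of
$$\sum_{\text{all }y}\big(Q(y|x)-Q(y|x')\big)\log\frac{Q(y|x)}{Q(y|x')}.$$
In both cases, (9) follows from $(p-q)\log(p/q)\ge(p-q)^2/(p+q)$. ∎

## IV. Dependence Learning With a Calibrated Bias

In this section $\kappa=\infty$. Since $f$ has mean zero, $h=f-\mathbb E[f|Y]$.

### A. A Monotone Quadratic Form

Let $S$ be the symmetric part of $\Pi D$. Calibration gives $\langle1,D(\psi^2)\rangle=0$, and therefore
$$\langle\psi,S\psi\rangle=\frac12\,\mathbb E\sum_yp_X(y)\big(\psi(Y)-\psi(y)\big)^2.\tag{10}$$
Thus $S\succeq0$, and $\operatorname{tr}S=mr$ by Proposition 1.

**Property 2.** There is a continuous function $\nu(t)>0$ with $\int_0^\infty\nu\,dt\le C\|h(0)\|^2+1/4$ such that
$$\langle\phi,D\psi\rangle^2\le\nu\,\|\phi\|^2\langle\psi,S\psi\rangle\tag{11}$$
whenever $\psi\in\mathcal H$ and $\mathbb E[\phi|Y]=0$.

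*Proof.* Let $\nu_0$ be the total of the sums on the right of (9), over all $x,x'$ with the same label. Integrating (9) gives $\int\nu_0\,dt\le C\|h(0)\|^2$.

If $X'$ is a conditionally independent copy of $X$ given $Y$, then
$$\langle\phi,D\psi\rangle=\mathbb E\big[\phi(X)\big((D\psi)(X)-(D\psi)(X')\big)\big].$$
By Cauchy–Schwarz and (10), the square of the inner difference is at most $C\nu_0\langle\psi,S\psi\rangle$. Take $\nu=C\nu_0+e^{-t}/4$. ∎

Now fix a trajectory, and consider all solutions of the linear system
$$\dot\phi=D(t)\psi,\qquad\dot\psi=D(t)^\dagger\phi,\qquad \mathbb E\phi=0,\quad\psi\in\mathcal H.\tag{12}$$
They include $(f\xi,g\xi)$ for every $\xi\in\mathbb R^k$. For a solution, put $\hat u=(\psi+\Pi\phi)/\sqrt2$ and $\hat h=\phi-\Pi\phi$. Given a $C^1$ function $\chi(t)\in[0,1]$, define
$$q_\chi=2\langle\phi,\psi\rangle-\chi\|\hat h\|^2\le\|\hat u\|^2.$$
On an $m$-dimensional space of solutions with a fixed basis, $q_\chi$ becomes a symmetric $m\times m$ matrix, and $\hat u,\hat h$ become linear maps on $\mathbb R^m$. Bounding growth through invariant cones of a quadratic form is a classical method in dynamical systems [16].

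**Proposition 4.** For every $\eta\in(0,1]$,
$$\dot q_\chi\succeq2(1-\eta)\,\hat u^\dagger S\hat u-(\dot\chi+\nu/\eta)\,\hat h^\dagger\hat h.\tag{13}$$
Moreover, whenever $q_\chi\succ0$,
$$\operatorname{tr}\big(q_\chi^{-1}\hat u^\dagger S\hat u\big)\ge mr.\tag{14}$$

*Proof.* For a single solution, (12) gives
$$\dot q_\chi=2\langle\psi,S\psi\rangle+2\langle\Pi\phi,S\Pi\phi\rangle+2\langle\hat h,D\Pi\phi\rangle-2\chi\langle\hat h,D\psi\rangle-\dot\chi\|\hat h\|^2.$$
By (11),
$$2|\langle\hat h,D\psi\rangle|\le2\eta\langle\psi,S\psi\rangle+\frac{\nu}{2\eta}\|\hat h\|^2,$$
and the same holds with $\Pi\phi$ in place of $\psi$. Since $S\succeq0$, we also have $\langle\psi,S\psi\rangle+\langle\Pi\phi,S\Pi\phi\rangle\ge\langle\hat u,S\hat u\rangle$. This proves (13).

If $0\prec q_\chi\preceq\hat u^\dagger\hat u$, then $\hat u:\mathbb R^m\to\mathcal H$ is invertible. Hence the trace in (14) is at least $\operatorname{tr}((\hat u^\dagger\hat u)^{-1}\hat u^\dagger S\hat u)=\operatorname{tr}S$. ∎

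### B. Convergence in the Optimal Dimension

**Theorem 1.** Let the loss be admissible and let $k\ge K-1$. There is $c_0>0$, depending only on $P_{X,Y}$ and the loss, such that the calibrated flow collapses if its initial point satisfies any one of the following conditions:

- **(a)** $\Lambda_g-\Lambda_f$ has $K-1$ positive eigenvalues;
- **(b)** $\|h\|\le c_0$, and $\Lambda_{f,g}+\Lambda_{g,f}-\Lambda_h$ has $K-1$ positive eigenvalues;
- **(c)** $(f,g)=\alpha(f_0,g_0)$, where $g_0+\Pi f_0$ has rank $K-1$ and $0<\alpha<\alpha_0$, for a threshold $\alpha_0>0$ depending on $(f_0,g_0)$.

*Proof.* Choose $c_0$ so that $\|h(0)\|\le c_0$ implies $\int_0^\infty\nu\,dt\le1/2$. In the rest of this proof, constants may depend on the trajectory.

*Step 1: (c) reduces to (b).* When all margins vanish, $D$ is $r_0>0$ times the inclusion $\mathcal H\to\mathcal F$. So on bounded time intervals, as $\alpha\to0$,
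$$(u,v,h)/\alpha\to\big(e^{r_0t}u_0,\ e^{-r_0t}v_0,\ h_0\big).\tag{15}$$
The matrix in (b) equals $u^\dagger u-v^\dagger v-h^\dagger h$, and $u_0$ has rank $m$. Hence (b) holds at a fixed large time for all small $\alpha$. We restart the flow at that time.

*Step 2: growth of the linear system.* Take any $t_0$ with $\int_{t_0}^\infty\nu\,dt\le1/2$. For $t\ge t_0$, set
$$\chi(t)=\eta(t)=\Big(2\int_t^\infty\nu\Big)^{1/2}.$$
Then $\dot\chi+\nu/\eta=0$. Consider an $m$-dimensional space of solutions with $q_\chi(t_0)\succ0$. By (13), $q_\chi$ stays positive definite. By (14), $(\log\det q_\chi)'\ge2m(1-\eta)$. Since $\eta\to0$ and $q_\chi\preceq\hat u^\dagger\hat u$, we obtain
$$\|\hat u\|\ge e^{s-o(s)}.\tag{16}$$

*Step 3: growth of the trajectory.* We claim that
$$\rho\ge e^{s-o(s)}.\tag{17}$$
Under (b), apply Step 2 with $t_0=0$ to the solutions $(f\xi,g\xi)$, where $\xi$ ranges over an $m$-dimensional subspace on which the matrix in (b) is positive definite.

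Under (a), let $\Phi(t)$ be the solution operator of (12) from time $t_0$. The solutions with $\phi(t_0)=\psi(t_0)$ satisfy the hypothesis of Step 2, so $\|\Phi\|\ge e^{s-o(s)}$.

The system (12) preserves the form $\|\psi\|^2-\|\phi\|^2$, whose positive index is $m$. By (a), this form is positive definite on an $m$-dimensional subspace $\mathcal V$ of $\{(f(t_0)\xi,g(t_0)\xi)\}$. By Sylvester's law of inertia, some fixed invertible map $R$ preserves the form and maps $\{0\}\times\mathcal H$ onto $\mathcal V$.

Write $\Psi=\Phi R$ in blocks with respect to $(\phi,\psi)$. Its second block column describes the evolution of $\mathcal V$, so $\|\Psi_{12}\|+\|\Psi_{22}\|\le C\rho$. Both $\Psi$ and $\Psi^\dagger$ preserve the form, which gives
$$\Psi_{21}\Psi_{21}^\dagger=\Psi_{22}\Psi_{22}^\dagger-I,\qquad\Psi_{11}^\dagger\Psi_{11}=I+\Psi_{21}^\dagger\Psi_{21}.$$
Thus the other two blocks have operator norm at most $\|\Psi_{22}\|_{\rm op}$. We conclude that $\|\Phi\|\le C\rho$, which proves (17).

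*Step 4: convergence.* By (17) and $\gamma\le1$, there are times $t_j\to\infty$ with $\gamma(t_j)\to1$. Proposition 2 gives $\mathcal E(t_j)\to0$.

Fix a large $j$. Let $q(t)$ be the matrix of $\xi\mapsto2\langle f\xi,g\xi\rangle$ in an orthonormal basis of the range of $u(t_j)^\dagger$. While $q\succ0$, define
$$F_j=\log(\rho^2/m)-\frac1m\log\det q.$$
We have $F_j\ge\mathcal E$, because $\det q\le\det(uu^\dagger)$. Also $F_j(t_j)\to0$, because $\Sigma\to I$ and $v=o(\rho)$ along the times $t_j$.

Since $\operatorname{tr}q\le\rho^2$, the bound $F_j\le1$ implies $q\succeq c\rho^2I$. Apply (13) and (14) with $\chi=0$ and $\eta=1/\rho$, and recall from Proposition 3 that $h$ is bounded. While $F_j\le1$, we get
$$\dot F_j\le2r\gamma-2r(1-1/\rho)+C\nu/\rho\le2r/\rho+C\nu,$$
with $C$ independent of $j$. The right side is integrable, by (17) and $ds=r\,dt$. Hence $\sup_{t\ge t_j}F_j(t)\to0$ as $j\to\infty$. So $\mathcal E\to0$, and Property 1 applies. ∎

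**Remark 2.** The rank condition in (c) holds for almost every $(f_0,g_0)$. Condition (a) allows any scale. It holds if $f=0$ and $g$ has rank $m$. By Remark 1, it also holds for any $f$ and any $g$ of rank $m$, once the learning rate of $f$ is large enough. Some condition is necessary, because features that start in a common subspace of $\mathbb R^k$ of dimension less than $m$ remain there.

**Remark 3.** The balanced Hadamard initializations of [10] have $f=g$ of rank $m$, so they satisfy (b). Their symmetry acts transitively on the labels, which forces $D^\dagger1=0$ along the flow without bias. That flow is therefore calibrated, and its convergence is a special case of Theorem 1.

The limit does not depend on the choices made in training.

**Corollary 1.** Under the hypotheses of Theorem 1,
$$\frac{m\,f(x)^{\mathrm T}f(x')}{\|f\|^2}\to\frac{\mathbb 1\{y_x=y_{x'}\}}{P_Y(y_x)}-1.$$
In particular, runs with different admissible losses, dimensions, and initial points learn the same normalized kernel.

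*Proof.* Combine Definition 2 with (1). ∎

## V. Neural Collapse Under Cross Entropy

We now take $Y$ uniform, $L$ the cross entropy, and $\kappa\in[0,\infty)$. The identity (10) can fail in this setting. We compensate for its failure with the increase of a smoothed margin, in the spirit of [8]. All constants $c,C$ in this section are absolute.

### A. A Region of Attraction

Define the smoothed margin $M$ by $L=\log(1+me^{-M})$. Monotonicity and Jensen's inequality give $\mu_{\min}\le M\le\bar\mu$. Let $z=(v,h)$, and set
$$a=\frac{2mM}{K\rho^2},\qquad\zeta=\frac{\|z\|}\rho,\qquad\Gamma=120\log K,\qquad W=\mathcal E+\zeta^2+\frac{1-a}\Gamma.$$
By (4), $a\le1$, so all three terms of $W$ are nonnegative. Let $\Delta$ be the largest value of $|f(x)-f(x')|$ within a class. It is nonincreasing by Proposition 3.

**Proposition 5.** There is an absolute constant $c_1>0$ such that the following holds with $\delta=c_1/\sqrt{\log K}$. If
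$$W<\delta^2/m\quad\text{and}\quad\sqrt K\,\Delta<\delta^2\rho\tag{18}$$
at some time $t_1$, then the flow collapses.

Condition (18) places no lower bound on $\rho$, so it can hold long before the loss is small.

*Proof.* Consider the maximal interval starting at $t_1$ on which $W\le\delta^2/m$ and $\rho\ge\rho(t_1)/2$. We will show that on this interval
$$W'\le-(1-\gamma)/4.\tag{19}$$
For small $c_1$, the definition of $W$ together with (5) and (6) gives
$$\|\Sigma-I\|_{\rm op}\le2\delta,\qquad\sqrt m\,\zeta\le\delta,\qquad a\ge\tfrac12,\qquad\zeta^2\le1-\gamma.\tag{20}$$

*Step 1: the volume term.* Let $\iota:\mathcal H\to\mathcal F$ be the inclusion. Define a symmetric operator on $\mathcal F\times\mathcal H$ by
$$N(\phi,\psi)=\big((D/r-\iota)\psi,\ (D/r-\iota)^\dagger\phi\big),\qquad\beta=\|N\|/\sqrt m.$$
In the variables $U=(u,v,h)$, the flow reads
$$U'=(u,-v,0)+NU.\tag{21}$$
Write $N$ in blocks with respect to $(u,z)$. Proposition 1 gives $\operatorname{tr}N_{uu}=0$. Hence
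$$\mathcal E'=-2(1-\gamma)-\frac2{\rho^2}\langle\Sigma^{-1}u,N_{uz}z\rangle,$$
$$(\zeta^2)'\le\frac2{\rho^2}\langle u,N_{uz}z\rangle+2\sqrt m\,\beta\zeta^2-2\gamma\zeta^2.$$
The two inner products nearly cancel. By (20), $\|u\|_{\rm op}\le2\rho/\sqrt m$, so
$$|\langle(I-\Sigma^{-1})u,N_{uz}z\rangle|\le C\delta\,\|u\|_{\rm op}\|N\|\|z\|\le C\delta\beta\zeta\rho^2.$$
Also $\sqrt m\,\beta\zeta^2\le\delta\beta\zeta$, and $-2\gamma\zeta^2\le2(1-\gamma)\zeta^2\le1-\gamma$. Therefore
$$(\mathcal E+\zeta^2)'\le-(1-\gamma)+C\delta\beta\zeta.\tag{22}$$

*Step 2: the margin term.* Let $\varepsilon_x=1-e^{-\ell(x)}$, so that $\varepsilon=\mathbb E\varepsilon_X$. Put
$$\theta=\frac{\varepsilon}{1-e^{-L}},\qquad\omega=\frac{\|U'-U\|}\rho.$$
Jensen's inequality gives $\theta\le1$. We have $dL/dM=-(1-e^{-L})$ and $L'=-r(\|U'\|^2+\|b'\|^2/\kappa)$, where the bias terms are absent if $\kappa=0$. Thus
$$a'=\frac{2\theta}{\rho^2}\big(\|U'\|^2+\|b'\|^2/\kappa\big)-2a\gamma.$$
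Expanding $\|U'-U\|^2$ gives $\|U'\|^2=\rho^2(\omega^2+2\gamma-1)-B'+B$. Moreover, $B'\le\|b'\|^2/\kappa+2B$, and $B\le(1-\gamma)\rho^2$ by (6). Since $a\gamma\le1$, we obtain
$$-a'\le-2\theta\omega^2+2(1-\theta)+6(1-\gamma).\tag{23}$$

The quantity $\omega$ controls $\beta$. The restriction of $N$ to the $u$-coordinates has squared norm at least $\|D/r-\iota\|^2/2=\|N\|^2/4$. The singular values of $u$ are at least $\rho\sqrt{(1-2\delta)/m}$. So (20) and (21) give $\omega\ge\frac12\sqrt{1-2\delta}\,\beta-\delta\beta-2\zeta$. For small $c_1$, this yields
$$\beta\le3\omega+6\zeta.\tag{24}$$

*Step 3: a bound on $1-\theta$.* Let $G=L+\log(1-\varepsilon)\ge0$. Then
$$1-\theta=\frac{(1-\varepsilon)(1-e^{-G})}{1-e^{-L}}\le\frac{(1-\varepsilon)G}\varepsilon.$$
Write $d(\cdot\|\cdot)$ for binary relative entropy. Merge the wrong labels in (8) by the log-sum inequality, and then use (6). This gives
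$$\mathbb E\big[d(\varepsilon\|\varepsilon_X)+d(\varepsilon_X\|\varepsilon)\big]\le\varepsilon\rho^2(1-\gamma).$$
The left side is at least $(1-\varepsilon)G$, because $\mathbb E\log(\varepsilon/\varepsilon_X)\ge0$. It is also at least
$$\mathbb E\big[(\varepsilon_X-\varepsilon)\log(\varepsilon_X/\varepsilon)\big]\ge\operatorname{Var}(\varepsilon_X)/\varepsilon_{\max},$$
where $\varepsilon_{\max}=\max_x\varepsilon_x$. If $\varepsilon_{\max}\le1/2$, Taylor's theorem gives $G\le2\operatorname{Var}(\varepsilon_X)$. Combining these bounds,
$$1-\theta\le\min\{1,2\varepsilon_{\max}\}\,\rho^2(1-\gamma).$$

Within a class, corresponding margins differ by at most $\sqrt{2K}\,\Delta\rho\le3\delta^2\rho^2$. So the values $\varepsilon_x$ in a class differ by a factor of at most $e^{3\delta^2\rho^2}$, and their class average is at most $K\varepsilon$. Since $a\ge1/2$, we also have $\varepsilon\le L\le Ke^{-\rho^2/4}$. Hence
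$$\varepsilon_{\max}\le e^{3\delta^2\rho^2}K\varepsilon\le K^2e^{-\rho^2/8}.\tag{25}$$
For every $\rho$, we have $\rho^2\min\{1,2K^2e^{-\rho^2/8}\}\le8\log(2K^2)\le24\log K$. Therefore
$$1-\theta\le24(\log K)(1-\gamma).\tag{26}$$

*Step 4: conclusion.* By (22), (23), (26), and the choice of $\Gamma$,
$$W'\le-\frac{1-\gamma}2-\frac{2\theta\omega^2}\Gamma+C\delta\beta\zeta.$$
Suppose first that $\theta\ge1/2$. By (24), the last term is at most $\omega^2/\Gamma+C(\Gamma\delta^2+\delta)\zeta^2$. Since $\zeta^2\le1-\gamma$, this gives (19) for small $c_1$.

Suppose next that $\theta<1/2$. Then (26) gives $1-\gamma\ge1/(48\log K)$. Some $\ell(x)$ exceeds $1$, since otherwise $\theta\ge\varepsilon/L\ge1-e^{-1}$. So $\varepsilon_{\max}\ge1/2$, and (25) gives $\rho^2\le24\log K$. Using (25) again, $\varepsilon_{\max}\le2K\varepsilon$. In the basis of label indicators we find
$$\|D\|^2\le2K\,\mathbb E\varepsilon_X^2\le4K^2\varepsilon^2.$$
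Hence $\|D/r\|\le2m$ and $\beta\le5\sqrt m$. By (20), $C\delta\beta\zeta\le5C\delta^2$, which is at most $(1-\gamma)/4$ for small $c_1$. This proves (19) in both cases.

By (19), $W$ is nonincreasing and $\int(1-\gamma)\,ds\le4\delta^2$. So $\rho\ge\rho(t_1)e^{s-s(t_1)-4\delta^2}$. The interval is therefore unbounded, $\rho\to\infty$, and $\gamma\to1$ along a sequence of times. Along this sequence, Proposition 2 and $\mu_{\min}\le M\le\bar\mu$ give $W\to0$. Since $W$ is monotone, it tends to zero, and Property 1 applies. ∎

### B. Random Initialization

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Take any number of equally weighted samples with $K$ balanced labels, and any $\kappa\in[0,\infty)$. Let the vectors $f_0(x)\sim\mathcal N(0,\sigma_f^2I_k)$ and $g_0(y)\sim\mathcal N(0,\sigma_g^2I_k)$ be independent, with variances not both zero. If
$$k\ge CK^2\log K,$$
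then with probability at least $1-2\exp\big(-ck/(K\log K)\big)$, the cross-entropy gradient flow started at $\alpha(f_0,g_0)$ collapses for all sufficiently small $\alpha>0$.

*Proof.* As before, we discard the mean of $g_0$, which stays constant and does not affect the flow. Let $u_0=(g_0+\Pi f_0)/\sqrt2$ and
$$\mathcal E_0=-\frac1m\log\det\frac{m\,u_0u_0^\dagger}{\|u_0\|^2}.$$
We first show that $\mathcal E_0<\delta^2/m$ implies collapse for small $\alpha$.

The origin is an equilibrium of (3). Linearizing there gives (15) with $r_0=1$, and $b=o(\alpha)$, on bounded time intervals. In particular, $B=o(\alpha^2)$ and all margins are $o(\alpha)$. Taylor expansion gives $M=\bar\mu+o(\alpha^2)$, so $a=2\langle f,g\rangle/\rho^2+o(1)$.

Now let $\alpha\to0$ and then $t\to\infty$. By (15), we get $\mathcal E\to\mathcal E_0$, $\zeta\to0$, $a\to1$, and $\Delta/\rho\to0$. So (18) holds at a fixed large time for all small $\alpha$, and Proposition 5 applies.

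It remains to estimate $\mathcal E_0$. In an orthonormal basis of $\mathcal H$, $u_0$ is an $m\times k$ matrix of independent, identically distributed centered Gaussians. Take $\tau^2=2ck/(K\log K)$. By Fact 1, with probability at least $1-2e^{-\tau^2/2}$, the eigenvalues of $mu_0u_0^\dagger/\|u_0\|^2$ are $1+O((\sqrt m+\tau)/\sqrt k)$. Their mean is exactly one, so $\mathcal E_0=O((m+\tau^2)/k)$. This is less than $\delta^2/m$ when $c$ is small and $C$ is large. ∎

### C. Training the Bias Faster

A larger learning rate for the bias removes the requirement of extra width.

**Theorem 3.** Let $Y$ be uniform, let $L$ be the cross entropy, and let $k\ge K-1$. Fix an initial point that, after centering, satisfies one of the conditions of Theorem 1. Then the flow (3) collapses for every sufficiently large finite $\kappa$.

*Proof.* Consider first the calibrated flow. At the times $t_j$ in the proof of Theorem 1, Propositions 2 and 3 give $W\to0$ and $\Delta/\rho\to0$. Restoring the constant mean of $f$ does not change these limits, since $\rho\to\infty$. So the calibrated flow satisfies (18), with $B=0$, on some compact interval $[T_1,T_2]$ of positive length.

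For finite $\kappa>0$, the loss is nonincreasing and
$$\int_0^{T_2}\big(\|\dot f\|^2+\|\dot g\|^2+\kappa\|\nabla_bL\|^2\big)\,dt\le L(0).$$
Hence $f$ and $g$ are bounded on $[0,T_2]$, uniformly in $\kappa$. By coercivity, so is $b$. Also $\nabla_bL\to0$ in $L^2(0,T_2)$ as $\kappa\to\infty$.

The loss is strongly convex in $b$ on compact sets. So the difference between $b$ and the optimal bias for the current $(f,g)$ tends to zero in $L^2(0,T_2)$. By Grönwall's inequality, $(f,g)$ converges uniformly on $[0,T_2]$ to the calibrated flow, and $b$ converges to its bias in $L^2$. Moreover, $B=2\|b\|^2/\kappa\to0$ uniformly.

For every large $\kappa$, condition (18) therefore holds at some time in $[T_1,T_2]$. The constant in Proposition 5 does not depend on $\kappa$, so the flow collapses. ∎

## References

[1] M. Huh, B. Cheung, T. Wang, and P. Isola, "Position: The Platonic representation hypothesis," *ICML*, 2024.

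[2] V. Papyan, X. Y. Han, and D. L. Donoho, "Prevalence of neural collapse during the terminal phase of deep learning training," *PNAS*, vol. 117, 2020.

[3] X. Xu and L. Zheng, "Dependence induced representations," *Allerton Conference*, 2024.

[4] D. G. Mixon, H. Parshall, and J. Pi, "Neural collapse with unconstrained features," arXiv:2011.11619.

[5] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu, "A geometric analysis of neural collapse with unconstrained features," *NeurIPS*, 2021.

[6] C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia, "Imbalance trouble: Revisiting neural-collapse geometry," *NeurIPS*, 2022.

[7] W. Ji, Y. Lu, Y. Zhang, Z. Deng, and W. J. Su, "An unconstrained layer-peeled perspective on neural collapse," *ICLR*, 2022.

[8] K. Lyu and J. Li, "Gradient descent maximizes the margin of homogeneous neural networks," *ICLR*, 2020.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," *COLT*, 2016.

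[10] C. Garrod, J. P. Keating, and C. Thrampoulidis, "Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics," arXiv:2512.04006.

[11] C. Garrod, J. P. Keating, and C. Thrampoulidis, "The implicit bias of depth: From neural collapse to softmax codes," arXiv:2605.23087.

[12] H. Min, Z. Zhu, and R. Vidal, "Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data," arXiv:2510.21078.

[13] T. Behnia, G. R. Kini, V. Vakilian, and C. Thrampoulidis, "On the implicit geometry of cross-entropy parameterizations for label-imbalanced data," *AISTATS*, 2023.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[15] T. Ye and S. S. Du, "Global convergence of gradient descent for asymmetric low-rank matrix factorization," *NeurIPS*, 2021.

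[16] M. Wojtkowski, "Invariant families of cones and Lyapunov exponents," *Ergodic Theory and Dynamical Systems*, vol. 5, 1985.
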